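# Lipschitz and dimension-optimal Hölder selections for monotone equilibrium problems in $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider continuous monotone bifunctions on a compact convex subset of $\mathbb R^n$ that vanish on the diagonal and are convex in the second variable. We prove that a point satisfying Ekeland's inequality with slope $r$ can be chosen Lipschitz continuously in the uniform norm of the bifunction, with constant $O(n^{15}/r)$. For each fixed exponent $\nu\in[1/2,1)$, the best Hölder constant of such a choice on the unit ball has exact order $n^{\nu-1/2}$.

We apply this to monotone weak vector equilibrium problems that are cone-convex and Lipschitz in the second variable and have compact convex constraints. If the criteria separate nearby points at a linear rate, then exact solutions can be selected with the same Hölder exponents as the data, without strong convexity or strong monotonicity. For locally Lipschitz monotone vector variational inequalities, near a point where all criteria can be improved, this separation is necessary for any exponent above $1/2$.

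**Keywords:** Vector equilibrium problem, solution mapping, Lipschitz selection, Hölder continuity, Ekeland's principle.

**MSC(2020):** Primary: 49K40; Secondary: 90C31, 47H05, 54C65.

## 1. Introduction

Let $K\subset\mathbb R^n$ be compact and convex, and let $C\subset\mathbb R^m$ be a closed, convex, pointed cone with nonempty interior. Given $f:K\times K\to\mathbb R^m$, the weak vector equilibrium problem asks for $\bar x\in K$ with
$$f(\bar x,y)\notin-\operatorname{int}C\qquad\forall y\in K.$$
A central question of stability theory is how much regularity the solutions inherit when $K$ and $f$ vary.

Estimates under strong monotonicity were obtained in [11, 16], among others. Anh, Khanh and Tam [2] used strong convexity instead, and Preechasilp and Wangkeeree [13] carried this approach to vector problems with set-valued solution maps. Suppose that $f$ is Lipschitz and strongly convex of order two in its second variable, that $K$ varies with Hölder exponent $\beta$, and that $f$ varies uniformly with exponent $\gamma$. Then [13, Theorem 3.7] gives the exponents $\beta/2$ and $\gamma/2$. Such a loss can be avoided for approximate solutions [1, 3]. We ask whether it can be avoided for exact solutions, and whether both strong assumptions can be removed.

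The proof in [13] compares solutions with the same scalarizing weight. A vector problem leaves more freedom. If its criteria separate nearby points, then for a suitable scalarization $\varphi$ and small $r>0$, every point satisfying
$$\varphi(x,y)+r|y-x|\ge0\qquad\forall y\in K\tag{1.1}$$
is an exact solution. This is the conclusion of Ekeland's principle for bifunctions [4]. Continuous dependence in Ekeland's principle for functions was studied by Georgiev [9]. Points of convex sets can be selected in a Lipschitz way by the Steiner point, and the optimal constant has order $\sqrt n$ (see [14]). However, the solutions of (1.1) need not form a convex set. They can form a circular arc.

The aim of this paper is to solve this nonconvex selection problem for continuous monotone bifunctions that vanish on the diagonal and are convex in the second variable. No objective function is assumed to exist, so variational inequalities and convex–concave games are covered. We obtain a Lipschitz selection with a constant polynomial in $n$, and we determine the exact dependence on $n$ for every exponent in $[1/2,1)$. Under the separation condition (H$_4$) below, this yields selections of exact solutions with exponents $\beta$ and $\gamma$. For differentiable $f$ on a domain with interior, (H$_4$) requires $m\ge n$. Section 4 shows that such a condition cannot be avoided.

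The proofs use three known devices: skew-symmetric saddle functions in the spirit of Krauss [10], the logit equilibrium of McKelvey and Palfrey [12], and generalized Steiner points [7]. The key observation is that a logit equilibrium responds to a perturbation mainly in directions along which the problem is almost translation invariant. This prevents errors from multiplying in an induction on the dimension.

Section 2 introduces the parametric problem and the tools. Section 3 proves the selection theorems and the lower bound. Section 4 treats vector variational inequalities.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. We write $\|\cdot\|$ for the uniform norm of a function and the operator norm of a matrix. The closed unit ball is $B$, and $d_H$ is the Hausdorff distance. The letter $c$ denotes absolute constants that may change between occurrences, while $c_0,\dots,c_3\ge1$ are fixed absolute constants.

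Throughout, $D\subset\mathbb R^n$ is compact and convex with diameter $R>0$, and $x_0\in D$ is fixed. Let $\Lambda,M$ be metric spaces, $K:\Lambda\rightrightarrows D$ and $f:D\times D\times M\to\mathbb R^m$. The weak solution set of the parametric problem is
$$S_W(\lambda,\mu)=\{x\in K(\lambda):f(x,y,\mu)\notin-\operatorname{int}C\ \ \forall y\in K(\lambda)\}.$$
For nonzero $\xi$ in the dual cone $C^*$, the $\xi$-solution set is
$$S(\xi,\lambda,\mu)=\{x\in K(\lambda):\langle\xi,f(x,y,\mu)\rangle\ge0\ \ \forall y\in K(\lambda)\}.$$

**Definition 2.1.** (i) $\mathcal M(D)$ is the set of continuous $\varphi:D\times D\to\mathbb R$ such that $\varphi(x,x)=0$, $\varphi(x,y)+\varphi(y,x)\le0$, and $\varphi(x,\cdot)$ is convex. For $r\ge0$, put
$$E_r(\varphi)=\{x\in D:\varphi(x,y)+r|y-x|\ge0\ \ \forall y\in D\}.$$

(ii) $\mathcal S$ is the set of $F:\mathbb R^n\times\mathbb R^n\to\mathbb R$ such that $F(x,y)=-F(y,x)$ and $F(x,\cdot)$ is convex and $1$-Lipschitz. Put $\mathcal S_0=\{F\in\mathcal S:F(x_0,\cdot)\ge-R\}$. For $\eta\ge0$, put
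$$\partial_\eta F(x)=\{q:F(x,y)\ge\langle q,y-x\rangle-\eta\ \ \forall y\in\mathbb R^n\}.$$

The definitions give
$$\partial_\eta F(x)\subset B,\qquad \partial_\eta F(x')\subset\partial_{\eta+2|x-x'|}F(x),\tag{2.1}$$
$$\langle q-q',x-x'\rangle\ge-\eta-\eta'\qquad\text{for }q\in\partial_\eta F(x),\ q'\in\partial_{\eta'}F(x').\tag{2.2}$$

We recall the following facts. Here $H$ is relative entropy and $W_2$ is the quadratic Wasserstein distance.

**Lemma 2.2.** *Let $\pi,\pi'$ be probability measures on $\mathbb R^n$.*

(i) (Ky Fan [8]) *$E_0(\varphi)\ne\emptyset$ for $\varphi\in\mathcal M(D)$.*

(ii) (Pinsker's and Gibbs' inequalities) *$\|\pi-\pi'\|_1^2\le2H(\pi'|\pi)$, and $\int g\,d\pi'\le H(\pi'|\pi)+\log\int e^g\,d\pi$ for $\pi'$-integrable $g$.*

(iii) (Talagrand's inequality, see [5]) *If $\pi$ has density $\exp(-U(y)-|y|^2/2\sigma^2)$ with $U$ convex, then $W_2^2(\pi,\pi')\le2\sigma^2H(\pi'|\pi)$.*

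(iv) (Borell [6]) *If $\pi$ is log-concave and $\zeta$ is affine with $\int\zeta\,d\pi=0$ and $\int|\zeta|\,d\pi\le a$, then $\log\int e^{s\zeta}d\pi\le cs^2a^2$ for $|s|\le1/(ca)$.*

The next lemma reduces the selection problem to the class $\mathcal S_0$.

**Lemma 2.3.** *There is a map $\varphi\mapsto F_\varphi$ from $\mathcal M(D)$ to $\mathcal S_0$ such that $\|F_\varphi-F_{\varphi'}\|\le\|\varphi-\varphi'\|$, and such that $\partial_0F_\varphi(x)\cap\frac12B\ne\emptyset$ implies $x\in E_1(\varphi)$.*

*Proof.* For probability measures $\pi,\pi'$ on $D$, with barycenters $\bar\pi,\bar\pi'$, let
$$\Phi(\pi,\pi')=\tfrac12\iint(\varphi(a,b)-\varphi(b,a))\,d\pi(a)\,d\pi'(b).$$
Define
$$F_\varphi(x,y)=\max_\pi\min_{\pi'}\{\Phi(\pi,\pi')-|x-\bar\pi|+|y-\bar\pi'|\}.$$
This is convex and $1$-Lipschitz in $y$, and nonexpansive in $\varphi$. Sion's minimax theorem [15] allows the maximum and minimum to be interchanged, which gives skew-symmetry. Taking $\pi$ to be the Dirac measure at a point of $E_0(\varphi)$ gives $F_\varphi(x_0,\cdot)\ge-R$.

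Suppose $F_\varphi(x,y)\ge-\frac12|y-x|$ for all $y$. By Lemma 2.2(i), there is $w\in D$ with
$$\varphi(w,a)+|a-x|\ge|w-x|\qquad\forall a\in D.$$
Take $\pi'$ to be the Dirac measure at $w$. Monotonicity and convexity give $\Phi(\pi,\pi')\le-\varphi(w,\bar\pi)$, so $F_\varphi(x,w)\le-|w-x|$. Hence $w=x$, and $x\in E_1(\varphi)$. □

## 3. Hölder and Lipschitz selections of solution maps

We impose the following assumptions, with $l,h,\beta,\gamma>0$ and $0<\kappa\le L$.

- **(H$_1$)** $K$ has nonempty compact convex values, and $d_H(K(\lambda_1),K(\lambda_2))\le l\,d^\beta(\lambda_1,\lambda_2)$.
- **(H$_2$)** For each $\mu$, the map $f(\cdot,\cdot,\mu)$ is continuous, vanishes on the diagonal and satisfies $f(x,y,\mu)+f(y,x,\mu)\in-C$. Each $f(x,\cdot,\mu)$ is $C$-convex and $L$-Lipschitz.
- **(H$_3$)** $|f(x,y,\mu_1)-f(x,y,\mu_2)|\le h\,d^\gamma(\mu_1,\mu_2)$ for all $x,y\in D$.
- **(H$_4$)** $\liminf_{D\ni y\to x}|f(x,y,\mu)|/|y-x|\ge\kappa$ for all $x\in D$ and $\mu\in M$.

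We first prove the scalar results, which do not use these assumptions. They rest on an entropic version of the resolvent. A prime always refers to a second set of data.

**Lemma 3.1.** *Fix $N\ge\sqrt n$. Let $F\in\mathcal S$, $x\in\mathbb R^n$ and $T>0$, and put $\sigma=T/N$, $\tau=T/N^2$. There is a unique probability measure $\pi$ with density proportional to*
$$\exp\Big(-\frac{V(y)}\tau-\frac{|y-x|^2}{2\sigma^2}\Big),\qquad\text{where }V(y)=\int F(a,y)\,d\pi(a).$$
*Denote its barycenter by $\hat x=\mathcal J_N(F,x,T)$, and put $p=(x-\hat x)/T$. For second data $(F',x',T')$, let $\varepsilon=\|F-F'\|$.*

(i) *$p\in\partial_{n\tau}F(\hat x)$. If $q\in\partial_\eta F(x)$, then $|p|^2\le|q|^2+2(\eta+n\tau)/T$.*

(ii) *If $T'=T$, then $|\hat x-\hat x'|\le|x-x'|+\min\{N\varepsilon,\sqrt{T\varepsilon}\}$.*

(iii) *If $|x-x'|\le T$ and $|T-T'|\le T/2$, then*
$$|\hat x-\hat x'|\le\delta:=\big(1+|T-T'|/T\big)^2\big(|x-x'|+c_1|T-T'|+N\varepsilon\big).$$
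*If in addition $b\ge n\tau$ and $\delta\le\min\{\sigma,b\}$, then*
$$|F(\hat x'+u,\hat x'+v)-F(\hat x+u,\hat x+v)|\le c_1b\delta/\sigma\qquad\forall u,v\in bB.\tag{3.1}$$

*Proof.* The convex $1$-Lipschitz functions $V$ with $V(0)=0$ form a convex set that is compact for locally uniform convergence. Let $\pi_V$ be the measure with the displayed density. By dominated convergence,
$$V\mapsto\int(F(a,\cdot)-F(a,0))\,d\pi_V(a)$$
is a continuous self-map of this set. The Schauder–Tychonoff theorem gives existence. Uniqueness follows from (3.4) below, applied to equal data.

(i) Let $Y$ have law $\pi$. Skew-symmetry gives $\mathbb EV(Y)=0$. Integration by parts gives
$$\mathbb E\nabla V(Y)=p,\qquad \mathbb E\langle\nabla V(Y),Y-\hat x\rangle+\mathbb E|Y-\hat x|^2/T=n\tau.$$
Both summands are nonnegative and $|p|\le1$. In particular,
$$(\mathbb E|Y-x|^2)^{1/2}\le T+\sqrt n\,\sigma\le2T.\tag{3.2}$$
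Average the inequality $V(y)\ge V(Y)+\langle\nabla V(Y),y-Y\rangle$, and use concavity of $F(\cdot,y)$. This gives
$$F(\hat x,y)\ge V(y)\ge\langle p,y-\hat x\rangle-n\tau.\tag{3.3}$$
Thus $p\in\partial_{n\tau}F(\hat x)$. By (2.2), $\langle p-q,p\rangle\le(\eta+n\tau)/T$, and (i) follows.

(ii) Put
$$J=H(\pi|\pi')+H(\pi'|\pi)=\int\log\frac{d\pi}{d\pi'}\,d(\pi-\pi').$$
For arbitrary $T'$, substitution of the densities gives
$$J=\frac1\tau\iint(F-F')\,d\pi\,d\pi'+\frac{\langle x-x',\hat x-\hat x'\rangle}{\sigma^2}+\int g\,d(\pi-\pi'),\tag{3.4}$$
where
$$g(y)=\Big(\frac1{\tau'}-\frac1\tau\Big)V'(y)+\frac12\Big(\frac1{\sigma'^2}-\frac1{\sigma^2}\Big)|y-x'|^2.$$
The first term comes from $\int(V'-V)\,d(\pi-\pi')$ by skew-symmetry. Since $\iint(F-F')\,d\pi\,d\pi=0$, Lemma 2.2(ii) and (iii), used in both directions, yield
$$\Big|\iint(F-F')\,d\pi\,d\pi'\Big|\le\varepsilon\min\{1,\sqrt J\},\qquad|\hat x-\hat x'|\le W_2(\pi,\pi')\le\bar\sigma\sqrt J,$$
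where $\bar\sigma=\max\{\sigma,\sigma'\}$. If $T'=T$, then $g=0$, and $w=\sigma\sqrt J$ satisfies
$$w^2\le\min\{T\varepsilon,N\varepsilon w\}+|x-x'|w.$$
This proves (ii).

(iii) Couple $\pi$ and $\pi'$ optimally. The Lipschitz property of $V'$ and (3.2) give
$$\Big|\int g\,d(\pi-\pi')\Big|\le c\,\sigma^{-2}|T-T'|\,W_2(\pi,\pi').$$
Inserting this in (3.4) gives $\bar\sigma\sqrt J\le\delta$ if $c_1$ is large enough. This proves the first assertion.

Under the additional hypotheses, $\sqrt J\le\delta/\sigma\le1$. Let $q$ be a subgradient of $F(a,\cdot)$ at $a'$, where $a,a'\in\hat x+2bB$. The Lipschitz property of $F$ gives $q\in\partial_{8b}F(\hat x)$. Put
$$\zeta(y)=\langle q-p,y-\hat x\rangle,\qquad\psi(y)=F(\hat x,y)-\langle p,y-\hat x\rangle.$$
Then $\zeta\le\psi+8b$. By (3.3), $\psi\ge-b$ and $\mathbb E\psi(Y)=-V(\hat x)\le b$. Since $\mathbb E\zeta(Y)=0$, we obtain $\mathbb E|\zeta(Y)|\le18b$.

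If $J=0$, there is nothing to prove. Otherwise, apply Lemma 2.2(ii) and (iv) to $s\zeta$ with $s=\pm\sqrt J/(cb)$. This gives
$$|\langle q-p,\hat x'-\hat x\rangle|\le cb\sqrt J\le cb\delta/\sigma.$$
Now move the two arguments in (3.1) one at a time. By the mean value theorem for convex functions and skew-symmetry, the difference there equals $\langle q_1-q_2,\hat x'-\hat x\rangle$ for two subgradients $q_1,q_2$ of the type just considered. This proves (3.1). □

**Theorem 3.2.** *For each $r>0$ there is a selection $\tilde s_r(\varphi)\in E_r(\varphi)$, $\varphi\in\mathcal M(D)$, such that, for all $\nu\in[1/2,1)$,*
$$|\tilde s_r(\varphi)-\tilde s_r(\varphi')|\le\frac{c\,n^{\nu-1/2}R^{1-\nu}}{(1-\nu)^2}\Big(\frac{\|\varphi-\varphi'\|}r\Big)^\nu.$$

*Proof.* Dividing by $r$, assume $r=1$, and let $F=F_\varphi$. Put $p_0=0\in\partial_RF(x_0)$. For $k\ge1$, define
$$T_k=2^{6-k}R,\quad N_k=10k\sqrt n,\quad x_k=\mathcal J_{N_k}(F,x_{k-1},T_k),\quad p_k=\frac{x_{k-1}-x_k}{T_k}.$$
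By Lemma 3.1(i), $p_k\in\partial_{T_k/(100k^2)}F(x_k)$ and
$$|p_k|^2\le\frac1{16}+\frac6{100}\sum_{j\ge1}j^{-2}<\frac14.$$
Hence $(x_k)$ converges to a point $\tilde s_1(\varphi)$, and any cluster point of $(p_k)$ belongs to $\partial_0F(\tilde s_1(\varphi))\cap\frac12B$. Lemma 2.3 gives $\tilde s_1(\varphi)\in E_1(\varphi)$.

With $\varepsilon=\|\varphi-\varphi'\|$, Lemma 3.1(ii) gives
$$|\tilde s_1(\varphi)-\tilde s_1(\varphi')|\le\sum_k(N_k\varepsilon)^{2\nu-1}(T_k\varepsilon)^{1-\nu}\le c\,n^{\nu-1/2}R^{1-\nu}\varepsilon^\nu\sum_kk\,2^{-k(1-\nu)}.$$
The last sum is at most $c(1-\nu)^{-2}$. □

This argument cannot reach $\nu=1$, because each of infinitely many scales contributes an error. The next lemma lets us pass directly to the next scale at which there is a choice to make. Only $O(n)$ such scales will occur.

**Lemma 3.3.** *Fix $t\in(0,1]$. To each nonempty compact convex $W\subset\mathbb R^n$ and each $\varphi$ with $\varphi/2\in\mathcal S$, one can assign a point $u$ and a symmetric positive semidefinite matrix $Q$ with the following properties, where $\ell=\|Q\|$.*

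(i) *$u+QB\subset W$.*

(ii) *$\varphi(u,y)\ge-t(|y-u|+\ell)$ for $y\in W$, and $\varphi(u,y)\le t\ell$ for $y\in u+QB$.*

(iii) *If $d_H(W,W')\le\varepsilon$ and $|\varphi-\varphi'|\le\varepsilon$ on $W\times W$, then*
$$|u-u'|+|Q-Q'|\le c_2n^4\varepsilon/t.$$

*Proof.* Put $\theta=t/(48n^{5/2})$, and define
$$\Gamma(w)=\max_{y\in W}\{\varphi(y,w)/\theta-|y-w|\},$$
$$a_i^-=\min_{w\in W}(w_i+\Gamma(w)),\qquad a_i^+=\max_{w\in W}(w_i-\Gamma(w)).$$
Let $o=(a^-+a^+)/2$ and $\rho=|a^+-a^-|$. Consider the convex function
$$g(w)=\max\Big\{|w-o|,\ \max_{y\in W}\big(\varphi(y,w)/\theta-|y-o|\big)\Big\}$$
and the compact convex set $Z=\{w\in W:g(w)\le2\rho\}$.

By Lemma 2.2(i), there is $x^*\in W$ with $\varphi(x^*,\cdot)\ge0$ on $W$. We have $\Gamma\ge0$ on $W$ and $\Gamma(x^*)=0$. Thus $a_i^-\le x_i^*\le a_i^+$ and $g(x^*)\le\rho/2$.

We claim that
$$\operatorname{diam}Z\ge\rho_0:=\rho/(2\sqrt n).\tag{3.5}$$
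Assume $\rho>0$. For some $i$ we have $a_i^+-a_i^-\ge2\rho_0$. Hence there is $w\in W$ such that $\Delta=|w-x^*|$ satisfies $\Delta-\Gamma(w)\ge\rho_0$. Put $\tilde w=x^*+(\rho_0/\Delta)(w-x^*)$. For $y\in W$, convexity gives
$$\varphi(y,\tilde w)/\theta\le(\rho_0/\Delta)(\Gamma(w)+|y-w|)\le2\rho_0+|y-x^*|\le|y-o|+2\rho.$$
Also $|\tilde w-o|\le\rho$. So $\tilde w\in Z$, which proves (3.5).

Next, under the hypotheses of (iii),
$$d_H(Z,Z')\le c\sqrt n\,\varepsilon/\theta.\tag{3.6}$$
Indeed, $\varphi$ and $\varphi'$ are $2$-Lipschitz in each variable, so each $a_i^\pm$ changes by at most $c\varepsilon/\theta$. If $w\in Z$ and $w'$ is its projection on $W'$, then $g'(w')\le2\rho'+\eta$ with $\eta=c\sqrt n\,\varepsilon/\theta$. We may assume $\eta>0$. Move $w'$ toward $(x^*)'$ by the fraction $\eta/(3\rho'/2+\eta)$. By convexity the resulting point lies in $Z'$. Since $|w'-(x^*)'|\le5\rho'/2+\eta$, the move has length at most $2\eta$. The reverse inclusion is proved in the same way.

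Let $h_Z$ be the support function of $Z$, and let $U$ be uniformly distributed on $B$. Define
$$u=\mathbb E\nabla h_Z(U),\qquad Q=\mathbb E\big[\nabla h_Z(U)U^{\mathsf T}\big].$$
For $|v|\le1$, the weight $1+\langle v,U\rangle$ is nonnegative and has mean one. Since $\nabla h_Z\in Z$ almost everywhere, $u+Qv\in Z$. This proves (i).

If $\Theta$ is uniform on the unit sphere, the divergence theorem gives
$$u=n\,\mathbb E[h_Z(\Theta)\Theta],\qquad Q=n\,\mathbb E[h_Z(\Theta)\Theta\Theta^{\mathsf T}]-\mathbb E[h_Z(U)]I.$$
Thus $Q$ is symmetric, and $|u-u'|+|Q-Q'|\le3n\,d_H(Z,Z')$. With (3.6), this proves (iii). Reflecting $U$ in $v^\perp$ and using monotonicity of $\nabla h_Z$ shows that $\langle Qv,v\rangle\ge0$.

Finally,
$$n\ell\ge\operatorname{tr}Q=\mathbb Eh_Z(U)\ge\tfrac12\operatorname{diam}Z\cdot\mathbb EU_1^2=\frac{\operatorname{diam}Z}{2(n+2)}.$$
By (3.5), $\rho\le12n^{5/2}\ell$. For $w\in Z$ and $y\in W$, it follows that
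$$\varphi(y,w)\le\theta(|y-u|+4\rho)\le t(|y-u|+\ell).$$
The choices $w=u$ and $y=u$ give the two inequalities in (ii). □

We can now prove the Lipschitz selection theorem.

**Theorem 3.4.** *For each $r>0$ there is a selection $s_r(\varphi)\in E_r(\varphi)$, $\varphi\in\mathcal M(D)$, such that*
$$|s_r(\varphi)-s_r(\varphi')|\le\frac{c\,n^{15}}r\,\|\varphi-\varphi'\|.$$

*Proof.* By scaling and Lemma 2.3, it suffices to construct a $cn^{15}$-Lipschitz map $s:\mathcal S_0\to\mathbb R^n$ with $\partial_0F(s(F))\cap\frac12B\ne\emptyset$. Put
$$c_3=c_1+9,\quad c_0=(1+c_1)c_2c_3,\quad t=(100n)^{-4},\quad N=\frac{c_0n^6}{t^2},\quad\omega=\frac n{tN}.$$

*Step 1: construction.* Start from $x_0$, $p_0=0$, $b_0=R/t$ and the matrix $G_0=0$. Given $(x_k,p_k,b_k,G_k)$, put
$$A_k=b_k(I-G_k)_+,\qquad\varphi_k(u,v)=F(x_k+u,x_k+v)-\langle p_k,v-u\rangle.$$
Here $(\cdot)_+$ is the positive part of a symmetric matrix. It is the projection on the positive semidefinite cone, so it is nonexpansive in the Frobenius norm.

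Apply Lemma 3.3 to $(A_kB,\varphi_k)$ to obtain $u_k,Q_k,\ell_k$, and let $z_k=x_k+u_k$. If $\ell_k=0$, stop and set $s(F)=z_k$. Otherwise put $T_k=\sqrt t\,\ell_k$ and
$$x_{k+1}=\mathcal J_N(F,z_k,T_k),\qquad p_{k+1}=\frac{z_k-x_{k+1}}{T_k},$$
$$b_{k+1}=\frac{\omega T_k}N,\qquad G_{k+1}=G_k+\frac{Q_k}{\ell_k}.$$
Since $A_kB\subset b_kB$, we have
$$|u_k|\le b_k,\quad\ell_k\le b_k,\quad|x_{k+1}-z_k|\le T_k,\quad b_{k+1}\le T_k\le b_k/10.\tag{3.7}$$
Also $tb_{k+1}=nT_k/N^2$. Hence Lemma 3.1(i) and the choice of $b_0$ give
$$p_k\in\partial_{tb_k}F(x_k).\tag{3.8}$$

*Step 2: termination.* Suppose $\ell_k>0$, and choose a unit vector $v$ with $Q_kv=\ell_kv$. Then $G_{k+1}\succeq G_k+vv^{\mathsf T}$. By Lemma 3.3(i), $v$ lies in the range of $A_k$, where the eigenvalues of $G_k$ belong to $[0,1)$. The Sherman–Morrison formula gives
$$\operatorname{tr}(I+G_k)^{-1}-\operatorname{tr}(I+G_{k+1})^{-1}\ge\frac{\langle(I+G_k)^{-2}v,v\rangle}{1+\langle(I+G_k)^{-1}v,v\rangle}\ge\frac18.$$
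The initial trace is $n$, so the construction stops at an index less than $8n$. Summing the displacements in (3.7), we obtain at every stage
$$|s(F)-z_k|\le4\sqrt t\,\ell_k\le\ell_k.\tag{3.9}$$

*Step 3: the final slope.* We first show that
$$|G_k(q-\tilde q)|\le12k\sqrt t\qquad\forall q,\tilde q\in\partial_{3b_k}F(x_k).\tag{3.10}$$
This is trivial for $k=0$. By (2.1) and (3.7),
$$\partial_{3b_{k+1}}F(x_{k+1})\subset\partial_{5T_k}F(z_k)\subset\partial_{3b_k}F(x_k).$$
For $q$ in the middle set and $|v|\le1$, Lemma 3.3(ii) gives
$$\langle q-p_k,Q_kv\rangle\le\varphi_k(u_k,u_k+Q_kv)+5T_k\le6\sqrt t\,\ell_k.$$
Thus $|Q_k(q-p_k)|\le6\sqrt t\,\ell_k$, and (3.10) follows by induction.

Again by Lemma 3.3(ii), the convex function $F(z_k,\cdot)$ dominates on $x_k+A_kB$ the concave function
$$y\mapsto\langle p_k,y-z_k\rangle-t(|y-z_k|+\ell_k).$$
By the sandwich theorem, some affine minorant $y\mapsto\langle q_k,y-z_k\rangle-\eta$ of $F(z_k,\cdot)$ on $\mathbb R^n$ also dominates this concave function on $x_k+A_kB$. Evaluation at $z_k$ gives $0\le\eta\le t\ell_k$. Therefore
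$$q_k\in\partial_{t\ell_k}F(z_k),\qquad\langle q_k-p_k,y-z_k\rangle\ge-3tb_k\quad\forall y\in x_k+A_kB.$$
By (2.2) and (3.8), $\langle q_k-p_k,z_k-x_k\rangle\ge-2tb_k$. Adding the two inequalities gives
$$|(I-G_k)_+(q_k-p_k)|\le5t.$$
Both $q_k$ and $p_k$ lie in $\partial_{3b_k}F(x_k)$, and $(I-G_k)_++G_k\succeq I$. So (3.10) yields
$$|q_k-p_k|\le5t+12k\sqrt t\le101n\sqrt t.$$
Since both vectors lie in $B$, we get $|q_k|^2\le|p_k|^2+202n\sqrt t$. If the construction continues, Lemma 3.1(i) gives $|p_{k+1}|^2\le|q_k|^2+4\sqrt t$. At the final index, therefore, $q_k\in\partial_0F(s(F))$ and
$$|q_k|^2\le8n(202n+4)\sqrt t<1/4.$$

*Step 4: the Lipschitz estimate.* Fix $F\in\mathcal S_0$. For a quantity $X$ in the construction, write
$$[X]=\limsup_{F'\in\mathcal S_0,\ \|F'-F\|\to0}\frac{|X(F')-X(F)|}{\|F'-F\|}.$$
For $X=\varphi_k$, the numerator means the uniform norm on $b_k(F)B\times b_k(F)B$. Let $a_0=N$ and $a_{k+1}=(1+1/n)a_k+N$. We claim that every stage $k$ reached by $F$ is reached by all nearby $F'$, and that
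$$[x_k]\le a_k,\qquad b_k[G_k]\le a_k/N,\qquad[A_k]+[\varphi_k]\le c_3\omega a_k.\tag{3.11}$$
For $k=0$ this holds because $[\varphi_0]\le1\le\omega N$ and the other quantities are constant.

Assume (3.11). Lemma 3.3(iii) gives
$$[u_k]+[Q_k]\le\frac{c_2c_3n^4\omega}t\,a_k=\frac{a_k}{(1+c_1)n},\qquad[\ell_k]\le[Q_k].\tag{3.12}$$
If $\ell_k(F)>0$, then $\ell_k(F')>0$ for nearby $F'$. Moreover $[T_k]\le[Q_k]$, so
$$[z_k]+c_1[T_k]+N\le a_{k+1}.$$
For $F'$ close enough to $F$, all hypotheses of Lemma 3.1(iii) hold with $b=b_{k+1}$, and $b/\sigma=\omega$. Hence $[x_{k+1}]\le a_{k+1}$ and $[p_{k+1}]\le3a_{k+1}/T_k$. Estimate (3.1) now gives
$$[\varphi_{k+1}]\le1+c_1\omega a_{k+1}+2b_{k+1}[p_{k+1}]\le(c_1+7)\omega a_{k+1}.$$
Since $[Q_k/\ell_k]\le2\sqrt n\,[Q_k]/\ell_k$, we also have
$$b_{k+1}[G_{k+1}]\le\frac{a_k}{10N}+\frac{2\sqrt n\,\omega a_k}N\le\frac{a_{k+1}}N,$$
$$[A_{k+1}]\le\sqrt n\,[b_{k+1}]+b_{k+1}[G_{k+1}]\le2\omega a_{k+1}.$$
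This proves (3.11) for $k+1$.

Let $k$ be the final index for $F$. The construction for $F'$ may continue further, but (3.9) gives
$$|s(F')-s(F)|\le|z_k(F')-z_k(F)|+|\ell_k(F')-\ell_k(F)|.$$
By (3.11) and (3.12),
$$[s]\le2a_k\le2(1+1/n)^k(k+1)N\le cn^{15}.$$
This pointwise bound holds at every point of the convex set $\mathcal S_0$. Restricting $s$ to line segments shows that it is $cn^{15}$-Lipschitz. □

We return to the vector problem.

**Theorem 3.5.** *Assume* (H$_1$)–(H$_4$). *Let $\xi\in\operatorname{int}C^*$ with $|\xi|=1$, and put*
$$\kappa_\xi=\min\{\langle\xi,v\rangle:v\in C,\ |v|=1\},\qquad r=\kappa\kappa_\xi/4.$$
*For each $w\in D$ there is a selection $x_w(\lambda,\mu)\in S_W(\lambda,\mu)$ on $\Lambda\times M$ such that $x_w(\lambda,\mu)=w$ whenever $w\in S(\xi,\lambda,\mu)$, and*
$$|x_w(\lambda_1,\mu_1)-x_w(\lambda_2,\mu_2)|\le cn^{15}\Delta,$$
*where*
$$\Delta=\frac{h\,d^\gamma(\mu_1,\mu_2)+4Ll\,d^\beta(\lambda_1,\lambda_2)}r.$$
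*There is a second such selection for which the bound is $c(1-\nu)^{-2}n^{\nu-1/2}R^{1-\nu}\Delta^\nu$, for all $\nu\in[1/2,1)$.*

*Proof.* Put
$$\psi(y)=2L\operatorname{dist}(y,K(\lambda))+2r|y-w|,\qquad\varphi(x,y)=\langle\xi,f(x,y,\mu)\rangle+\psi(y)-\psi(x).$$
Then $\varphi\in\mathcal M(D)$, and a change of parameters changes $\varphi$ by at most $r\Delta$. Take $x_w=s_r(\varphi)$ or $x_w=\tilde s_r(\varphi)$. Theorems 3.4 and 3.2 give the estimates. It remains to examine a point $x\in E_r(\varphi)$.

Testing with the projection of $x$ on $K(\lambda)$ gives $0\le(3r-L)\operatorname{dist}(x,K(\lambda))$. Since $3r<L$, we have $x\in K(\lambda)$. Consequently,
$$\langle\xi,f(x,y,\mu)\rangle\ge-3r|y-x|\qquad\forall y\in K(\lambda).$$
Suppose $f(x,y,\mu)\in-\operatorname{int}C$ for some $y\in K(\lambda)$. Then $y\ne x$. By $C$-convexity, $f(x,z,\mu)\in-C$ for all $z\in[x,y]$, so
$$\kappa_\xi|f(x,z,\mu)|\le-\langle\xi,f(x,z,\mu)\rangle\le\tfrac34\kappa\kappa_\xi|z-x|.$$
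Letting $z\to x$ contradicts (H$_4$). Hence $x\in S_W(\lambda,\mu)$.

If $w\in S(\xi,\lambda,\mu)$, monotonicity gives $\langle\xi,f(x,w,\mu)\rangle\le0$. Thus $0\le\varphi(x,w)+r|w-x|\le-r|w-x|$, and $x=w$. □

**Remark 3.6.** The set-valued map $\Sigma_\xi(\lambda,\mu)=\{x_w(\lambda,\mu):w\in D\}$ satisfies the same estimate in the Hausdorff distance, and
$$S(\xi,\lambda,\mu)\subset\Sigma_\xi(\lambda,\mu)\subset S_W(\lambda,\mu).$$
Compared with [13, Theorem 3.7], strong convexity is removed and no exponent is lost. In exchange, the spaces are finite-dimensional, (H$_4$) is assumed, and the estimate concerns $\Sigma_\xi$ instead of $S_W$. The next example shows that the last restriction is unavoidable.

**Example 3.7.** Let $D$ be the unit disc, $C=\mathbb R^2_+$, and
$$f(x,y)=y-x+\tfrac12(x_1y_2-x_2y_1,\ 0).$$
This bifunction is not of the form $g(y)-g(x)$. Let $K(\lambda)$ be the diameter in direction $(\cos\lambda,\sin\lambda)$. Then (H$_1$)–(H$_4$) hold with $\beta=1$ and $\kappa=1/2$, so $S_W$ has Lipschitz selections.

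On each diameter, $f(x,y)=y-x$. Hence $S_W(0)=K(0)$, while $S_W(\lambda)$ is a singleton for small $\lambda>0$. Moreover, no map $S(\xi,\cdot)$ has a continuous selection, since it jumps between the endpoints when $K(\lambda)$ passes through $\xi^\perp$.

The following example shows that the factor $n^{\nu-1/2}$ is optimal. For $\nu=1$ it recovers the known order $\sqrt n$ for selectors of convex sets [14].

**Example 3.8.** Let $D=B$ and $P=[-n^{-1/2},n^{-1/2}]^n$. For each vertex $a$ of $P$, put
$$K_a=\{x\in P:\langle x,a\rangle\ge1/2\}.$$
Let $a^i$ be $a$ with its $i$th sign changed. If $x\in K_a$, then $\langle x,a^i\rangle\ge1/2-2/n$, so $x+\frac4{n+4}(a^i-x)\in K_{a^i}$. Hence $d_H(K_a,K_{a^i})\le8/n$.

For any choice $x(a)\in K_a$, averaging over the vertices gives
$$\frac12\le\mathbb E\langle x(a),a\rangle=\frac12\sum_i\mathbb E\big[(x_i(a)-x_i(a^i))a_i\big]\le\frac{\sqrt n}2\max_{a,i}|x(a)-x(a^i)|.$$
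So some adjacent pair of choices is at distance at least $n^{-1/2}$.

Now let $\varphi_a(x,y)=2r(\operatorname{dist}(y,K_a)-\operatorname{dist}(x,K_a))$. Then $E_r(\varphi_a)=K_a$ and $\|\varphi_a-\varphi_{a^i}\|/r\le32/n$. For $1/2\le\nu\le1$, every selection of $E_r$ therefore has $\nu$-Hölder constant at least $n^{\nu-1/2}/32$ with respect to $\|\cdot\|/r$.

The same sets show that the factor $n^{\nu-1/2}$ in Theorem 3.5 is optimal. Take $\Lambda=\{K_a\}$ with the Hausdorff metric, $f(x,y)=y-x$, $C=\{v:v_1\ge|v|/2\}$ and $\xi=(1,0,\dots,0)$.

## 4. Application

The weak vector variational inequality with a matrix-valued operator $A$ is the case $f(x,y)=A(x)(y-x)$. Denote its solution set on $K$ by
$$S_V(K)=\{x\in K:A(x)(y-x)\notin-\operatorname{int}C\ \ \forall y\in K\}.$$
For this problem, Theorem 3.5 has a converse.

**Corollary 4.1.** *Let $O\subset\mathbb R^n$ be open and convex. Let $A:O\to\mathbb R^{m\times n}$ be locally Lipschitz, with $(A(x)-A(y))(x-y)\in C$ for all $x,y\in O$. Suppose that $\bar x\in O$ and $A(\bar x)w\in\operatorname{int}C$ for some $w$. The following are equivalent.*

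(i) *$A(\bar x)$ is injective.*

(ii) *$S_V$ has a Lipschitz selection on the nonempty compact convex subsets of some ball about $\bar x$.*

(iii) *$S_V$ has a Hölder selection, with some exponent greater than $1/2$, on the nonempty compact convex subsets of some ball about $\bar x$.*

*Proof.* Assume (i). On a small closed ball $D$ about $\bar x$, we have $\kappa|v|\le|A(x)v|\le L|v|$ for suitable $\kappa,L>0$. Thus (H$_2$)–(H$_4$) hold, with $M$ a singleton. Apply Theorem 3.5, taking for $\Lambda$ the nonempty compact convex subsets of $D$ with the Hausdorff metric. This gives (ii), and (ii) implies (iii).

Suppose that $A(\bar x)v=0$ for a unit vector $v$. Let $L_0$ be a Lipschitz constant of $A$ near $\bar x$, and choose $a>0$ with
$$aA(\bar x)w+4L_0B\subset\operatorname{int}C.$$
For small $t>0$, put $v_\pm=v\pm atw$ and $K_\pm=\bar x+[-t,t]v_\pm$. For $x\in K_\pm$,
$$|A(x)v_\pm\mp atA(\bar x)w|\le L_0t|v_\pm|^2\le4L_0t.$$
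Hence $\pm A(x)v_\pm\in\operatorname{int}C$ on $K_\pm$, and $S_V(K_\pm)=\{\bar x\mp tv_\pm\}$. These two solutions are at distance $2t$, while $d_H(K_+,K_-)\le2a|w|t^2$. So (iii) fails. □

**Remark 4.2.** Suppose in addition that $x\mapsto A(x)^{\mathsf T}\xi$ is strongly monotone with constant $\alpha>0$ for some unit $\xi\in C^*$, and that $\|A\|\le L$ on the ball. Test the inequality for each $\xi$-solution with the projection of the other, and add. This gives the familiar bound $\alpha|x-x'|^2\le2L\,d_H(K,K')$. The best local selection exponent is then exactly $1$ if $A(\bar x)$ is injective, and exactly $1/2$ otherwise.

## 5. Conclusions

For bifunctions in $\mathcal M(D)$, Ekeland points admit a Lipschitz selection with a constant polynomial in the dimension. For each fixed exponent $\nu\in[1/2,1)$, the optimal dependence on the dimension is $n^{\nu-1/2}$. Under (H$_1$)–(H$_4$), exact solutions of weak vector equilibrium problems can therefore be chosen with the Hölder exponents of the data. For the variational inequalities of Section 4, a rank condition decides whether the exponent $1/2$ can be exceeded. The optimal Lipschitz constant remains undetermined: on the unit ball it lies between constant multiples of $\sqrt n/r$ and $n^{15}/r$.
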